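# False convergence of DFP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan proved that the DFP method with Wolfe line searches minimizes a uniformly convex function whenever its path has finite length. We show that it is not enough for the iterates to converge. For all Wolfe constants with $c_1<1/2$, and from an open set of initial data, suitably chosen strong Wolfe steps make the method converge to a nonstationary point of an explicit strictly convex quartic polynomial in two variables. The same holds for the uniformly convex function $\frac12(r+1)^2+\frac12(t-1)^2+|t|^p$, $2<p<3$. We also determine how long such a path must be. For a convex $C^2$ objective with a bounded level set, convergence to a nonstationary point forces the length $L_k$ of the first $k$ steps to satisfy $L_k/\ln k\to\infty$. For $c_1<1/2$ this divergence can be arbitrarily slow.

**Keywords:** DFP algorithm, Wolfe line search, false convergence, path length, convex polynomial.

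## 1 DFP algorithm

We consider the method of Davidon [2] and Fletcher and Powell [3] for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

**Algorithm 1.1** (DFP).

Step 0. Choose $x_1\in\mathbb R^n$ and a symmetric positive definite matrix $B_1$; let $k=1$.

Step 1. Stop if $g_k=\nabla f(x_k)$ vanishes.

Step 2. Choose $\alpha_k>0$; let $s_k=-\alpha_kB_k^{-1}g_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 3. Let

$$B_{k+1}=B_k-\frac{B_ks_ky_k^T+y_ks_k^TB_k}{s_k^Ty_k}+\left(1+\frac{s_k^TB_ks_k}{s_k^Ty_k}\right)\frac{y_ky_k^T}{s_k^Ty_k}; \tag{1.2}$$

increase $k$ by one and return to Step 1.

Given $0<c_1\le c_2<1$, the weak Wolfe conditions are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k. \tag{1.3}$$

The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$. The customary choice has $c_1<1/2$. We write

$$L_k=\|s_1\|+\cdots+\|s_k\|$$

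for the Euclidean length of the path.

With exact line searches, the method converges on uniformly convex functions (Powell [5]). Pu and Yu [7] proved that, with such searches and a sufficiently smooth objective, the limit of a convergent DFP sequence is stationary even without convexity. With Wolfe line searches, Powell [6] established the convergence of the BFGS method on convex functions with bounded level sets. Byrd, Nocedal and Yuan [1] extended the theory to the convex Broyden family, DFP excepted. For DFP on uniformly convex functions, Yuan [8] found several sufficient conditions. One of them (Theorem 2.3 of ref. [8]) is that $L_k$ be bounded.

Recently Liu, Wang, Wen, Zhang and Yuan [4] showed that DFP can fail on uniformly convex $C^2$ functions, for any $0<c_1<c_2<1$. Their iterates have no limit, since they accumulate on a whole circle. In their basic example the objective is built around the trajectory from infinitely many local corrections. They also proved that failure is impossible in the plane if $f$ is uniformly convex and its Hessian is locally Lipschitz.

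A path of finite length converges, so Yuan's theorem suggests the following question. *Can a convergent DFP sequence have a nonstationary limit, and if so, how long must its path be?* We call this behaviour false convergence.

In section 2 we prove, for convex $C^2$ functions with a bounded level set, that $L_k=o(\ln k)$ ensures $f(x_k)\to\min f$, and that false convergence requires $L_k/\ln k\to\infty$. In section 3 we prove that for $c_1<1/2$ false convergence does occur, and that the last bound is best possible. Two of the objectives are elementary functions, fixed independently of the trajectory and of the Wolfe constants. One is a strictly convex quartic whose Hessian is singular at a single point. Thus no amount of smoothness allows uniform convexity to be replaced by strict convexity in the planar theorem of ref. [4].

In sections 1 and 2 we use the following assumption.

**Assumption 1.1.** (i) $f$ is convex and twice continuously differentiable, and $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

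(ii) The algorithm does not stop, and (1.3) holds for every $k$.

Let $M=\max_{\Omega}\|\nabla^2f\|$, and define

$$\gamma_k=g_k^TB_k^{-1}g_k,\qquad \tau_k=\frac{s_k^Ty_k}{\alpha_k\gamma_k}.$$

Since $\alpha_k\gamma_k=-g_k^Ts_k$, condition (1.3) gives $\tau_k\ge1-c_2$.

**Lemma 1.1.** *Under Assumption 1.1,*

$$\sum_{k=1}^\infty\alpha_k\gamma_k<\infty,\qquad \|y_k\|\le M\|s_k\|,\qquad \|y_k\|^2\le Ms_k^Ty_k, \tag{1.4}$$

$$B_{k+1}=B_k+\frac{g_ky_k^T+y_kg_k^T}{\tau_k\gamma_k}+\left(1+\frac{\alpha_k}{\tau_k}\right)\frac{y_ky_k^T}{s_k^Ty_k}, \tag{1.5}$$

$$\det B_{k+1}\ge\frac{\tau_k}{\alpha_k}\det B_k. \tag{1.6}$$

*Proof.* Summing the first inequality of (1.3) shows that the series converges. The other two bounds hold because $y_k=\bar G_ks_k$, where the average Hessian $\bar G_k$ along the step has its eigenvalues in $[0,M]$. Substituting $B_ks_k=-\alpha_kg_k$ in (1.2) gives (1.5). Finally, the standard determinant formula (see (1.22) of ref. [8]) and the Cauchy–Schwarz inequality give

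$$\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^TB_k^{-1}y_k}{s_k^Ty_k}\ge\frac{s_k^Ty_k}{s_k^TB_ks_k}=\frac{\tau_k}{\alpha_k}.\qquad\square$$

## 2 Path length analyses

The first lemma uses the trace and determinant technique of refs. [6, 8].

**Lemma 2.1.** *Let Assumption 1.1 hold, and let $\inf_k\|g_k\|>0$. Then $T_k=\operatorname{tr}B_k$ satisfies $\sum_k\alpha_k/T_k<\infty$ and*

$$T_{k+1}\le\left(1+\frac{2M\|s_k\|}{(1-c_2)\|g_k\|}\right)T_k+\frac{M}{1-c_2}(1+\alpha_k). \tag{2.1}$$

*Moreover, there is $c>0$ such that*

$$\alpha_1+\cdots+\alpha_k\ge ck\quad\text{for all }k. \tag{2.2}$$

*Proof.* We have $\gamma_k\ge\|g_k\|^2/T_k$. The first two claims follow from this bound, (1.4) and the trace of (1.5).

In particular $\alpha_k=O(T_k)$. Since the steps are bounded, (2.1) shows that $T_k$ grows at most geometrically, and then so does $\det B_k\le T_k^n$. By (1.6), $\alpha_1\cdots\alpha_k\ge c^k$ for some $c>0$. The arithmetic–geometric mean inequality gives (2.2). $\square$

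**Lemma 2.2.** *Let $T_k>0$, $\alpha_k>0$ and $e_k\ge0$ be sequences that satisfy (2.2), $\sum_k\alpha_k/T_k<\infty$ and*

$$T_{k+1}\le(1+e_k)T_k+C(1+\alpha_k) \tag{2.3}$$

*for a constant $C>0$. Then $\liminf_{k\to\infty}(e_1+\cdots+e_k)/\ln k\ge1$.*

*Proof.* Put $U_k=\sum_{i<k}e_i$ and $A_k=k+\sum_{i<k}\alpha_i$. If the conclusion fails, there is $\beta\in(0,1)$ such that $U_k-\beta\ln A_k$ is unbounded below. This sequence then attains a new minimum at infinitely many indices $m$. At each of them,

$$\exp(U_m-U_i)\le(A_m/A_i)^\beta\qquad(1\le i\le m).$$

Iterating (2.3), we obtain for every $k\le m$

$$T_k\le A_m^\beta\left[T_1+C\sum_{i<m}\frac{A_{i+1}-A_i}{A_{i+1}^\beta}\right]\le C'A_m,\qquad C'=T_1+\frac{C}{1-\beta}.$$

Fix $l$, and let $m\to\infty$ through these indices. By (2.2),

$$\sum_{k\ge l}\frac{\alpha_k}{T_k}\ge\liminf_m\frac{\alpha_l+\cdots+\alpha_{m-1}}{C'A_m}\ge\frac{c}{C'(1+c)}.$$

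The right side does not depend on $l$, which contradicts the convergence of the series. $\square$

**Theorem 2.1.** *Under Assumption 1.1,*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{2M}{1-c_2}\,\liminf_{k\to\infty}\frac{L_k}{\ln k}. \tag{2.4}$$

*In particular, $f(x_k)\to\min f$ if $\liminf_k L_k/\ln k=0$.*

*Proof.* We may suppose that the left side is positive. Let $\delta$ be any smaller positive number. By Lemma 2.1, Lemma 2.2 applies with

$$e_k=\frac{2M\|s_k\|}{(1-c_2)\|g_k\|},\qquad \sum_{i\le k}e_i\le\frac{2ML_k}{(1-c_2)\delta}+O(1).$$

Hence $\delta$ does not exceed the right side of (2.4). The last claim holds because $f(x_k)$ decreases and $f(x_k)-\min f\le\|g_k\|\operatorname{diam}\Omega$. $\square$

For a convergent sequence we can do better, by replacing the trace with a well chosen quadratic form.

**Theorem 2.2.** *Let Assumption 1.1 hold. If $x_k\to\bar x$ and $\nabla f(\bar x)\ne0$, then $L_k/\ln k\to\infty$.*

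*Proof.* Write $\bar g=\nabla f(\bar x)$ and $\bar G=\nabla^2f(\bar x)$. There is a vector $w$ such that

$$\bar g^Tw\ne0,\qquad \bar Gw\in\{0,\bar g\}.$$

Indeed, if $\bar g$ is in the range of $\bar G$, take a solution of $\bar Gw=\bar g$. Otherwise take the projection of $\bar g$ onto the kernel of $\bar G$. Since $y_k=\bar Gs_k+o(\|s_k\|)$ and $g_k\to\bar g$,

$$|w^Ty_k|\le|g_k^Ts_k|+o(\|s_k\|)=\alpha_k\gamma_k+o(\|s_k\|).$$

Now let $T_k=w^TB_kw$. The Cauchy–Schwarz inequality gives $\gamma_kT_k\ge(g_k^Tw)^2$. Therefore $1/\gamma_k=O(T_k)$, and $\sum_k\alpha_k/T_k<\infty$ by (1.4). From (1.4) and (1.5),

$$T_{k+1}\le T_k+\frac{2|g_k^Tw|\,|w^Ty_k|}{(1-c_2)\gamma_k}+\frac{M\|w\|^2}{1-c_2}(1+\alpha_k).$$

So (2.3) holds with $e_k=o(\|s_k\|)$, and (2.2) holds by Lemma 2.1. For each $\varepsilon>0$ we have $\sum_{i\le k}e_i\le\varepsilon L_k+O(1)$. Lemma 2.2 then gives $\liminf_kL_k/\ln k\ge1/\varepsilon$. $\square$

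The next result explains why the examples below overshoot the minimizer along the search line, and why we shall assume $c_1<1/2$.

**Corollary 2.1.** *Let Assumption 1.1 hold with $n=2$. Suppose that $x_k\to\bar x$, that $\nabla f(\bar x)\ne0$, and that $\nabla^2f(\bar x)$ is positive definite. Then $g_{k+1}^Ts_k>0$ for infinitely many $k$, and $c_1\le1/2$.*

*Proof.* Let $e$ be a unit vector orthogonal to $\bar g$, and let $\sigma_k=e^Ts_k$. Since $|g_k^Ts_k|\le M\|s_k\|^2/(1-c_2)$, we have $s_k=\sigma_ke+o(|\sigma_k|)$. The secant equation $B_{k+1}s_k=y_k$ gives

$$-\alpha_{k+1}g_{k+1}^Ts_k=y_k^Ts_{k+1}=\sigma_k\sigma_{k+1}\big(e^T\bar Ge+o(1)\big).$$

If $g_{k+1}^Ts_k\le0$ for all large $k$, the numbers $\sigma_k$ eventually have one sign. As $\sum_k\sigma_k$ converges, $L_k$ is then bounded, contrary to Theorem 2.2.

Hence $g_{k+1}^Ts_k>0$, that is $\tau_k>1$, infinitely often. On the other hand,

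$$f(x_{k+1})-f(x_k)=g_k^Ts_k+\big(\tfrac12+o(1)\big)s_k^Ty_k,$$

so (1.3) gives $\limsup_k\tau_k\le2(1-c_1)$. Thus $c_1\le1/2$. $\square$

## 3 False convergence

In this section $n=2$, and $c_1,c_2$ are any constants with

$$0<c_1<1/2,\qquad c_1\le c_2<1. \tag{3.1}$$

We first find a cycle of three DFP steps for a model function, and then run rescaled copies of it on a given objective. The construction of ref. [4] also proceeds in cycles, reads their scale from a diagonal entry of $B_k$, and adjusts the steps to restore a normal form. Its cycles advance around a circle. Ours return to their initial tangential position, so they can be held where a third derivative of the objective makes the scale shrink.

The model function and matrices are

$$q(\xi)=u+\tfrac12v^2,\quad \xi=(u,v)^T,\qquad W(a,b)=\begin{pmatrix}1&b\\ b&a+b^2\end{pmatrix},\quad a>0.$$

**Lemma 3.1.** *Suppose that $w=v-b\ne0$, and let $w_+$ be a number such that $\rho=w_+/(w+a/w)<1$. Take one DFP step for $q$ from $(\xi,W(a,b))$ with step length $\alpha=a(1+a/w^2)(1-\rho)$. The new matrix is $W(1,b_+)$ and the new point $\xi_+$ has second coordinate $v_+$, where*

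$$b_+=b-a/w,\qquad v_+=b_++w_+=v-\alpha w/a.$$

*Moreover,*

$$s^Ty=(v_+-v)^2,\qquad g_+^Ts=\rho\,g^Ts,\qquad q(\xi_+)-q(\xi)=\tfrac12(1+\rho)\,g^Ts. \tag{3.2}$$

*Proof.* We have $g=(1,v)^T$ and $W(a,b)(-b_+,1)^T=(a/w)g$. Therefore $s=\Delta(-b_+,1)^T$ and $y=(0,\Delta)^T$, where

$$\Delta=-\alpha w/a=w_+-(w+a/w).$$

Since $v-b_+=w+a/w$, we get $v_+=b_++w_+$, $g^Ts=\Delta(w+a/w)$ and $g_+^Ts=\Delta w_+$. These identities give (3.2), because $q$ is quadratic.

The first component of $y$ vanishes, so (1.2) preserves the $(1,1)$ entry of the matrix. Symmetry and the secant equation determine the other entries. $\square$

Fix $\theta>0$ with $4\theta^2<\min\{c_2,1-2c_1\}$. For a small $\kappa>0$, let $S$ be the set of states $(\xi,W(a,b))$ with

$$\max\{|u+\theta^2/2|,\ |v-\theta|,\ |a-1|,\ |b|\}<\kappa.$$

From such a state, indexed by $0$, take three steps as in Lemma 3.1, with

$$w_1=w_2=2/b_1,\qquad w_3=\theta.$$

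Here $b_1=b-a/w_0$ is known in advance. Then $b_3=b_1-1/w_1-1/w_2=0$. Thus this *model cycle* always ends with $v_3=\theta$ and with the matrix $I$. We associate with it the number

$$\Theta=\sum_{i=0}^2\frac{\alpha_i(v_i^2-v_{i+1}^2)}{s_i^Ty_i}=\sum_{i=0}^2\frac{a_i(v_i+v_{i+1})}{w_i}. \tag{3.3}$$

At the centre of $S$ we have $a_i=1$ and

$$(w_0,\dots,w_3)=(\theta,-2\theta,-2\theta,\theta),\qquad (v_0,\dots,v_3)=\Big(\theta,\,-2\theta-\frac1\theta,\,-2\theta-\frac1{2\theta},\,\theta\Big).$$

Hence $|\rho_i|<4\theta^2$, and by (3.2) the strong Wolfe conditions hold strictly. As $q(\xi_0)=0$, the number $D=-q(\xi_3)$ is positive. Also

$$\Theta=\Big(-1-\frac1{\theta^2}\Big)+\Big(2+\frac3{4\theta^2}\Big)+\Big(\frac12+\frac1{4\theta^2}\Big)=\frac32.$$

By continuity we can fix $\kappa$ so that, on the closure of $S$, the model cycle is well defined, has positive step lengths, satisfies the strong Wolfe conditions strictly, and has

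$$\tfrac54\le\Theta\le\tfrac74,\qquad \tfrac34D\le-q(\xi_3)\le\tfrac32D. \tag{3.4}$$

We also fix a square $K=[-R,R]^2$, with $R\ge2D+1$, whose interior contains the points of all these cycles. We denote by $|\phi|_m$ the largest absolute value on $K$ of $\phi$ and of its partial derivatives of order at most $m$.

Now let $f\in C^2(\mathbb R^2)$. Call a point $z$ *regular* if $g=\nabla f(z)\ne0$ and $G=\nabla^2f(z)$ is positive definite. At such a point define vectors $N$ and $E$ by

$$N=\frac{G^{-1}g}{g^TG^{-1}g},\qquad g^TE=0,\quad E^TGE=1,\quad \det(N,E)>0. \tag{3.5}$$

Then $g^TN=1$ and $N^TGE=0$. Given also a positive definite matrix $B$, put

$$\lambda=\frac1{N^TBN},\qquad P=(\lambda N,\sqrt\lambda\,E),\qquad F(\xi)=\frac{f(z+P\xi)-f(z)}{\lambda},$$

$$h(\xi)=F_u(\xi)-1=N^T\big(\nabla f(z+P\xi)-g\big).$$

We say that $(x,B)$ is *attached to $z$ with scale $\lambda$* if

$$\big(P^{-1}(x-z),\ P^TBP/\lambda\big)\in S.$$

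The $(1,1)$ entry of $P^TBP/\lambda$ is automatically $1$. So the pairs attached to a given $z$ form an open set, in which every scale $\lambda>0$ occurs.

**Lemma 3.2.** *There are constants $\eta\in(0,1/2]$ and $C_0$, depending only on $c_1$ and $c_2$, with the following properties. Let $(x,B)$ be attached to $z$ with scale $\lambda$, and suppose that $|F-q|_2\le\eta$.*

(i) *Three DFP steps that satisfy the strong Wolfe conditions and stay in $z+PK$ lead from $(x,B)$ to a pair $(x',B')$ with*

$$\tfrac12D\lambda\le f(z)-f(x')\le2D\lambda. \tag{3.6}$$

(ii) *Let $z'$ be any regular point such that*

$$f(z')=f(x'),\qquad \|z'-z\|\le\tfrac12\eta\sqrt\lambda,\qquad \|\nabla^2f\|\le4\ \text{ on }[z,z']. \tag{3.7}$$

*Then $(x',B')$ is attached to $z'$, and its scale $\lambda'$ satisfies $|\lambda/\lambda'-1|\le C_0|F-q|_2$.*

(iii) *If in addition*

$$\big|h+\tfrac12\varepsilon v^2\big|_1\le\eta\varepsilon\quad\text{for some }\varepsilon\in(0,\eta], \tag{3.8}$$

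*then $1+\varepsilon\le\lambda/\lambda'\le1+2\varepsilon$.*

*Proof.* All implied constants depend only on $\theta$, $\kappa$ and $R$, and $\eta$ is taken sufficiently small.

(i) The substitution $x=z+P\xi$, $W=P^TBP/\lambda$ turns DFP steps for $f$ into DFP steps for $F$. It preserves the step lengths and the Wolfe conditions. We use the three step lengths of the model cycle that starts from the same state.

The resulting points $\xi_i$ and matrices $W_i$ are smooth functions of that state and of the errors $\nabla F(\xi_l)-\nabla q(\xi_l)$, $l\le i$, as long as these errors are small. By induction on $i$ and compactness of the closure of $S$, the points lie in $K$, and $\xi_i,W_i$ differ from their model values by $O(\eta)$. So the strong Wolfe conditions persist, (3.4) gives (3.6), and

$$v_3=\theta+O(\eta),\qquad W_3=I+O(\eta). \tag{3.9}$$

(ii) In the new coordinates the first component of $y_i$ is $\Delta_i=h(\xi_{i+1})-h(\xi_i)$. The identity (1.5) gives

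$$(W_3)_{11}-1=\sum_{i=0}^2\left[\frac{2\alpha_i\,(1+h(\xi_i))\,\Delta_i}{s_i^Ty_i}+O(\Delta_i^2)\right]. \tag{3.10}$$

Write $z'=z+P\xi'$. The coordinates of $\xi'$ are

$$u'=g^T(z'-z)/\lambda,\qquad v'=E^TG(z'-z)/\sqrt\lambda.$$

By (3.7), $|v'|\le\eta$ and $|u'-F(\xi')|\le\eta^2/2$. Since $F(\xi')=F(\xi_3)\in[-2D,0]$, the point $\xi'$ lies in $K$. Put

$$\mu=\max\{|h(\xi')|,\ |h_u(\xi')|,\ |h_v(\xi')|\}\le|F-q|_2.$$

Let $N',E',P'$ be the quantities that belong to $z'$ and $B'$. The vectors $\tilde N=\lambda P^{-1}N'$ and $\tilde E=\sqrt\lambda\,P^{-1}E'$ are exactly those that (3.5) defines for $F$ at $\xi'$. In particular, $\nabla F(\xi')^T\tilde N=1$, and $\tilde N$ is parallel to

$$(F_uF_{vv}-F_vF_{uv},\ F_vF_{uu}-F_uF_{uv})^T.$$

At $\xi'$ the numbers $F_u-1$, $F_{uu}$ and $F_{uv}$ are at most $\mu$ in absolute value, while $F_v=O(\eta)$ and $F_{vv}=1+O(\eta)$. Hence

$$\tilde N=(1,0)^T+O(\mu),\qquad \tilde E=(0,1)^T+O(\eta).$$

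It follows that

$$\lambda/\lambda'=\tilde N^TW_3\tilde N=(W_3)_{11}+O(\mu). \tag{3.11}$$

Together with (3.10), this proves the bound on $\lambda/\lambda'$. Consequently

$$Q=P^{-1}P'=\big((\lambda'/\lambda)\tilde N,\ \sqrt{\lambda'/\lambda}\,\tilde E\big)=I+O(\eta).$$

The state of $(x',B')$ relative to $z'$ is

$$\big(Q^{-1}(\xi_3-\xi'),\ (\lambda/\lambda')\,Q^TW_3Q\big).$$

From $F(\xi_3)=F(\xi')$, $|v'|\le\eta$ and (3.9), we get $\xi_3-\xi'=(-\theta^2/2,\theta)^T+O(\eta)$. So this state is within $O(\eta)$ of the centre of $S$, and it belongs to $S$ for small $\eta$.

(iii) Under (3.8) we have

$$\Delta_i=\tfrac12\varepsilon(v_i^2-v_{i+1}^2)+O(\eta\varepsilon).$$

Also $\mu=O(\eta\varepsilon)$, because $|v'|\le\eta$. Now (3.3), (3.10) and (3.11) give $\lambda/\lambda'=1+\varepsilon(\Theta+O(\eta))$, and the claim follows from (3.4). $\square$

We call the three steps of Lemma 3.2 a *cycle*, and $z$ its *base point*. Points of the plane are written $(r,t)$.

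**Theorem 3.1.** *The polynomial*

$$f(r,t)=r+r^2+r^2t+(r^2+t^2)^2 \tag{3.12}$$

*is strictly convex and has bounded level sets. Its Hessian is positive definite except at the origin. For all constants satisfying (3.1), there is a nonempty open set of initial pairs $(x_1,B_1)$ from each of which step lengths can be chosen so that every DFP step satisfies the strong Wolfe conditions and*

$$x_k\to(0,0)^T,\qquad g_k\to(1,0)^T.$$

*Proof.* The quartic term makes the level sets bounded. We have

$$\nabla^2f=\begin{pmatrix}2+2t+4t^2+12r^2&2r+8rt\\ 2r+8rt&4r^2+12t^2\end{pmatrix},$$

$$\det\nabla^2f=4r^2(1-6t+24t^2)+24t^2(1+t+2t^2)+48r^4.$$

Both quadratics in parentheses are everywhere positive, and so is $f_{rr}$. This proves the claims about the Hessian and strict convexity.

We use base points $z=(r,r)$ with $0<r\le r_0$, where $r_0$ is sufficiently small. There $g=(1+O(r),\,r^2+8r^3)^T$, and the adjugate of $G$ maps $g$ to $(16r^2+O(r^3),\,-2r+O(r^2))^T$. Hence

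$$N=\Big(1+O(r),\ -\frac1{8r}+O(1)\Big)^T,\qquad E=\Big(O(r),\ \frac1{4r}+O(1)\Big)^T,\qquad N^TGN=O(1).$$

The third derivatives at $z$ are $f_{rrr}=f_{ttt}=24r$, $f_{rrt}=2+8r$ and $f_{rtt}=8r$. Therefore

$$\Gamma:=\nabla^3f(z)[N,E,E]=24rN_2E_2^2+O(1/r)=-\frac3{16r^2}+O(1/r). \tag{3.13}$$

Suppose that $(x,B)$ is attached to $z$ with scale $\lambda\le r^8$. Set $\varepsilon=-\lambda\Gamma$, so that

$$\frac{\lambda}{6r^2}\le\varepsilon\le\frac{\lambda}{5r^2}. \tag{3.14}$$

With $\zeta=P\xi$, Taylor's formula at $z$ is exact and gives

$$F-q=\tfrac12\lambda(N^TGN)u^2+\frac{\nabla^3f[\zeta,\zeta,\zeta]}{6\lambda}+\frac{\nabla^4f[\zeta,\zeta,\zeta,\zeta]}{24\lambda},$$

$$h+\tfrac12\varepsilon v^2=\lambda(N^TGN)u+\tfrac12\big(\nabla^3f[N,\zeta,\zeta]-\lambda\Gamma v^2\big)+\tfrac16\nabla^4f[N,\zeta,\zeta,\zeta].$$

Since $\zeta=\lambda uN+\sqrt\lambda\,vE$ and $\|N\|,\|E\|=O(1/r)$, we obtain

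$$|F-q|_2=O(\lambda+\lambda^{1/2}r^{-3}+\lambda r^{-4})=O(r),$$

$$\big|h+\tfrac12\varepsilon v^2\big|_1=O(\lambda+\lambda^{3/2}r^{-4})=O(r^2\varepsilon).$$

So for small $r_0$ Lemma 3.2 applies and (3.8) holds. Let $(x',B')$ be the result of the cycle.

The function $f(r,r)=r+r^2+r^3+4r^4$ has its derivative in $[1,2]$ on $[0,r_0]$. By (3.6), $f(x')\ge r-2Dr^8>0$. Hence there is $r'\in(0,r)$ with

$$f(r',r')=f(x'),\qquad \tfrac14D\lambda\le r-r'\le2D\lambda. \tag{3.15}$$

The point $z'=(r',r')$ satisfies (3.7) if $r_0$ is small. Thus $(x',B')$ is attached to $z'$, and Lemma 3.2(iii) gives

$$\frac{\lambda}{\lambda'}\Big(\frac{r'}r\Big)^8\ge\Big(1+\frac\lambda{6r^2}\Big)\Big(1-\frac{16D\lambda}r\Big)\ge1,$$

again for small $r_0$. So $\lambda'\le(r')^8$, and the cycle can be repeated indefinitely.

Start from any pair attached to $(r_0,r_0)$ with scale less than $r_0^8$. These pairs form a nonempty open set. Let $(r_j,r_j)$ and $\lambda_j$ be the successive base points and scales. By (3.15), $r_j$ decreases and $\sum_j\lambda_j<\infty$. By Lemma 3.2(iii) and (3.14),

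$$1/\lambda_{j+1}-1/\lambda_j\le1/r_j^2.$$

If $r_j$ had a positive limit, we would get $1/\lambda_j=O(j)$, and $\sum_j\lambda_j$ would diverge. Therefore $r_j\to0$. The iterates of cycle $j$ lie within $O(\sqrt{\lambda_j}/r_j)=O(r_j^3)$ of its base point, so $x_k\to0$. $\square$

To obtain uniformly convex examples, we consider

$$f(r,t)=\tfrac12(r+1)^2+\tfrac12(t-1)^2+\psi(t), \tag{3.16}$$

where $\psi\in C^2(\mathbb R)$, $\psi(0)=\psi'(0)=\psi''(0)=0$, and $\psi$ is $C^4$ on $(0,\infty)$. No point of the line $t=0$ is stationary, because $f_t=-1$ there. Put $\ell_j=4^{-j}$.

**Lemma 3.3.** *Suppose that, for all large $j$, the numbers $\delta_j=\ell_j\psi'''(\ell_j)$ are positive and nonincreasing, and that*

$$\sum_j\frac{\ell_j}{\delta_j}<\infty,\qquad \max_{|t-\ell_j|\le\ell_j/2}|\psi^{(4)}(t)|=O(\delta_j/\ell_j^2). \tag{3.17}$$

*Then from each pair in some nonempty open set there is a DFP sequence for (3.16) that satisfies the strong Wolfe conditions and converges to a point of the line $t=0$. Its iterations are divided into consecutive stages $j=j_0,j_0+1,\dots$, each of at least three steps, such that*

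$$\|s_k\|=O(\ell_j),\qquad k=O\big(1/(\delta_j\ell_j)\big)\qquad\text{for }k\text{ in stage }j. \tag{3.18}$$

*Proof.* At the origin $G=I$, $N=(1,-1)^T/2$ and $E=(1,1)^T/\sqrt2$. Choose a closed square $V$ centred at the origin, consisting of regular points, on which

$$\|\nabla^2f\|\le4,\qquad f_r\ge\tfrac12,\qquad |f_t|\le2,\qquad \tfrac15\le-N_2E_2^2\le\tfrac13.$$

For $z\in V$ and $\lambda\le1$ we have $\|P\|=O(\sqrt\lambda)$. The function $F-q$ and its gradient vanish at $\xi=0$, and its Hessian is

$$\operatorname{diag}(\lambda N^TGN,\,0)+P^T\big(\nabla^2f(z+P\xi)-G\big)P/\lambda.$$

By the continuity of $\nabla^2f$,

$$|F-q|_2\to0\quad\text{as }\lambda\to0,\ \text{uniformly for }z\in V. \tag{3.19}$$

Next let $z=(r,\ell_j)\in V$ and $\lambda\le\beta^2\ell_j^2$, where $\beta>0$ is small. Then $\zeta=\lambda N_2u+\sqrt\lambda\,E_2v$ satisfies $|\zeta|\le\ell_j/2$ on $K$, and

$$h=\lambda(N^TGN)u+N_2\big[\psi'(\ell_j+\zeta)-\psi'(\ell_j)-\psi''(\ell_j)\zeta\big].$$

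Set $\varepsilon=-N_2E_2^2\lambda\delta_j/\ell_j$. Taylor's formula, applied to the bracket and to its derivative, gives with (3.17)

$$\big|h+\tfrac12\varepsilon v^2\big|_1=O\big(\lambda+\lambda^{3/2}\delta_j/\ell_j^2\big)=\varepsilon\,O(\ell_j/\delta_j+\beta).$$

The implied constants do not depend on $\beta$ or $j$. Both $\ell_j/\delta_j$ and $\varepsilon$ tend to zero as $j\to\infty$. We can therefore fix $\beta$ so that (3.8) holds at all such $z$ and $\lambda$ once $j$ is large. Put $\Lambda_j=\beta^2\ell_j^2$.

After a cycle with base point $(r,t)$, we shall prescribe the second coordinate $t'$ of the next base point, and find $r'$ from $f(r',t')=f(x')$. If $(r,t)\in\frac12V$, and $\lambda$ and $|t'-t|$ are small, then (3.6) and the bounds on $f_r$ and $f_t$ show that such a point exists in $V$, with

$$|r'-r|\le4D\lambda+4|t'-t|. \tag{3.20}$$

We check below that the base points never leave $\frac12V$.

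Stage $j$ begins with a base point on the line $t=\ell_j$ and a scale in $[\Lambda_j/8,\Lambda_j]$. It has two parts.

In the first part we keep $t'=\ell_j$. For large $j$, conditions (3.7) and (3.8) hold. By Lemma 3.2(iii), each cycle increases $1/\lambda$ by at least $\delta_j/(5\ell_j)$ and at most doubles it. We stop as soon as $\lambda\le\Lambda_{j+1}/2$. This takes $O(1/(\delta_j\ell_j))$ cycles and leaves $\lambda\in[\Lambda_{j+1}/4,\Lambda_{j+1}/2]$.

In the second part we perform $J$ cycles with $t'=t-3\ell_{j+1}/J$, which bring the base point to the line $t=\ell_{j+1}$. As long as $\lambda\in[\Lambda_{j+1}/8,\Lambda_{j+1}]$, (3.20) gives

$$\|z'-z\|/\sqrt\lambda=O\big(\sqrt\lambda+1/(\beta J)\big).$$

Fix $J$ so large that (3.7) follows for all large $j$. By (3.19) and Lemma 3.2(ii), for large $j$ each of these cycles changes $\lambda$ by a factor between $2^{-1/J}$ and $2^{1/J}$. So $\lambda$ does remain in $[\Lambda_{j+1}/8,\Lambda_{j+1}]$, and stage $j+1$ can begin.

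By (3.20), the base points travel a total distance $O(\ell_j/\delta_j+\ell_j)$ during stage $j$, and these bounds are summable. Start from any pair attached to $(0,\ell_{j_0})$ with scale in $(\Lambda_{j_0}/8,\Lambda_{j_0})$. If $j_0$ is large, the base points stay in $\frac12V$ by induction, and they converge to a point of the line $t=0$.

The iterates of stage $j$ lie within $O(\ell_j)$ of their base points. Hence they have the same limit, and $\|s_k\|=O(\ell_j)$. Finally, since $\delta_i$ is nonincreasing, the number of iterations up to the end of stage $j$ is

$$O\Big(\sum_{i=j_0}^j\frac1{\delta_i\ell_i}\Big)=O\Big(\frac1{\delta_j\ell_j}\Big).\qquad\square$$

**Theorem 3.2.** *Let $2<p<3$, let (3.1) hold, and let $f$ be the uniformly convex $C^2$ function*

$$f(r,t)=\tfrac12(r+1)^2+\tfrac12(t-1)^2+|t|^p. \tag{3.21}$$

*There is a nonempty open set of initial pairs from each of which some DFP sequence satisfies the strong Wolfe conditions and converges to a nonstationary point, with $\|s_k\|=O(k^{-1/(p-1)})$.*

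*Proof.* For $\psi(t)=|t|^p$ we have $\delta_j=p(p-1)(p-2)\ell_j^{p-2}$. These numbers decrease because $p>2$, and (3.17) holds because $p<3$. Lemma 3.3 gives the sequence. By (3.18), $k=O(\ell_j^{1-p})$ in stage $j$, which yields the bound on $\|s_k\|$. $\square$

For $p=2$ and for $p\ge3$ the Hessian of (3.21) is locally Lipschitz. Theorem 2 of ref. [4] then shows that every weak Wolfe DFP sequence reaches the minimizer or converges to it. So among the exponents $p\ge2$ the range in Theorem 3.2 is exact.

Our last result shows that Theorem 2.2 cannot be improved.

**Theorem 3.3.** *Let (3.1) hold, and let $\omega_k$ be any positive sequence that tends to infinity. There are a function $f\in C^2(\mathbb R^2)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and a strong Wolfe DFP sequence that converges to a nonstationary point of $f$ and satisfies*

$$\|s_k\|\le\omega_k/k,\qquad L_k\le\omega_k\ln k\qquad\text{for all large }k. \tag{3.22}$$

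*Proof.* Replacing $\omega_k$ by $\inf_{i\ge k}\omega_i$, we may assume that it is nondecreasing. Let $\Psi$ be a $C^\infty$ function with compact support in $(1/2,2)$ and with $\Psi'''(1)=1$. Define

$$\delta_j=2^{-j}+\omega_j^{-1/2},\qquad \psi(t)=\sum_{j\ge j_1}\delta_j\ell_j^2\,\Psi(t/\ell_j).$$

The terms have disjoint supports, and $\delta_j\downarrow0$. So $\psi\in C^2(\mathbb R)$ and $\psi(0)=\psi'(0)=\psi''(0)=0$. For large $j_1$ we also have $|\psi''|\le1/2$. Moreover, $\ell_j\psi'''(\ell_j)=\delta_j$ for $j\ge j_1$, and (3.17) holds since $\ell_j/\delta_j\le2^{-j}$.

Take the sequence given by Lemma 3.3. If a large index $k$ belongs to stage $j$, then $j\le k$, because each stage has at least three steps. Thus $\delta_j\ge\omega_k^{-1/2}$, and (3.18) gives

$$\|s_k\|=O\big(1/(\delta_jk)\big)=O\big(\sqrt{\omega_k}/k\big).$$

Summation gives $L_k=O(\sqrt{\omega_k}\ln k)$, and (3.22) follows. $\square$

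## 4 Discussion

The finite length condition of ref. [8] can be relaxed to $L_k=o(\ln k)$, and uniform convexity can be relaxed to convexity with a bounded level set. For a convergent sequence, $L_k=O(\ln k)$ is enough. When $c_1<1/2$, no bound $L_k\le\omega_k\ln k$ with $\omega_k\to\infty$ is enough, even if the sequence converges and $f$ is uniformly convex. In particular, $\sum_k\|s_k\|^\nu$ may be finite for every $\nu>1$ while the method fails.

Each sequence of section 3 gives an example in every dimension $n>2$. One adds half the sum of the squares of the extra variables to $f$, starts these variables at zero, and takes $B_1$ block diagonal. A linear change of variables then gives an example with $B_1=I$. By Powell's theorem [6], the BFGS method minimizes all these functions from any start and with any Wolfe steps.

Three matters are not settled here.

1. Our step lengths are selected from those that the strong Wolfe conditions accept. We do not claim that a particular line search routine would select them.
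2. We have no example of false convergence with $c_1\ge1/2$. Corollary 2.1 excludes one only for $c_1>1/2$, in the plane, at a point with a positive definite Hessian.
3. For failing sequences that have no limit, we have proved only $\liminf_kL_k/\ln k>0$. We do not know whether such a sequence can have $L_k=O(\ln k)$.
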